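# Global Exterior-point Optimization for Sparse and Low-rank Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exterior-point method NExOS of Das Gupta, Stellato, and Van Parys minimizes a convex loss with a ridge term of weight $\beta$, and replaces a sparsity or rank constraint by a squared-distance penalty with parameter $\mu$. Its goal is a local minimum. We ask how hard it is to minimize the penalized problem *globally*. For an arbitrary convex loss and rank bound $r$, we show that relative error $\epsilon$ takes $\exp(\Theta(r^2/(\beta\mu\epsilon)))$ evaluations of the proximal operator, however large the matrices are. For sparsity $r$, the answer is $(1/(\beta\mu\epsilon))^{\Theta(r)}$. The lower bounds hold for all randomized algorithms, provided that $\beta\mu\epsilon$ is below an absolute constant and the dimension is large. If $\beta$ or $\mu$ is zero, no dimension-free bound exists. The same theorems determine the complexity of minimizing a smooth, strongly convex function under an exact rank or sparsity constraint, for every condition number. The low-rank upper bound is attained by a factored gradient method whose noise is multiplied by the gradient.

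## 1 Introduction

We are concerned with global solutions of

$$
\begin{array}{ll}\text{minimize} & \phi(x):=f(x)+(\beta/2)\|x\|^2\\ \text{subject to} & x\in\mathcal X=\mathcal C\cap\mathcal N,\end{array}\tag{$\mathcal P$}
$$

and of its exterior penalization

$$
\text{minimize}\quad \Phi_\mu(x):=\phi(x)+\frac1{2\mu}d_{\mathcal X}^2(x).\tag{$\mathcal P_\mu$}
$$

Here $x$ ranges over a Euclidean space $\mathbf E$, the loss $f$ and the set $\mathcal C$ are convex, and $d_{\mathcal X}$ is the distance to $\mathcal X$. We read $(\mathcal P_0)$ as $(\mathcal P)$, with $\Phi_0=\infty$ off $\mathcal X$. The set $\mathcal N$ is one of the following.

**Sparse case.** $\mathbf E=\mathbf R^d$ and $\mathcal N=\{x\mid \mathbf{card}(x)\le r\}$. We put $n=d$.

**Low-rank case.** $\mathbf E=\mathbf R^{m\times d}$ and $\mathcal N=\{x\mid\mathbf{rank}(x)\le r\}$. We put $n=\min\{m,d\}$.

In both cases $1\le r\le n$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. We write $\Pi_{\mathcal S}(x)$ for a nearest point to $x$ in a closed set $\mathcal S$.

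Das Gupta, Stellato, and Van Parys [9] apply Douglas–Rachford splitting to $(\mathcal P_\mu)$ for decreasing $\mu$. They introduce $\beta$ and $\mu$ for the sake of local convergence, use random restarts to approach the global optimum in experiments, and leave open the effect of omitting $\beta$. This suggests a question.

> Do the ridge term and the exterior penalty make the problem globally easier, and by how much?

We answer it under two standing assumptions.

**Assumption 1 (Loss).** The function $f$ is closed, proper, and $\alpha$-strongly convex, and it is $L$-smooth if $L<\infty$. Here $0\le\alpha<L\le\infty$. Moreover $\beta>0$ and $\mu\ge0$, with $\mu>0$ if $L=\infty$.

**Assumption 2 (Convex set).** The set $\mathcal C$ is closed and convex, contains $0$ in its interior, and satisfies $\Pi_{\mathcal C}(\mathcal N)\subseteq\mathcal N$.

The choice $\alpha=0$, $L=\infty$ admits every closed proper convex loss. Assumption 2 covers $\mathcal C=\mathbf E$ and the infinity-norm and spectral-norm balls used in [9]. Any other convex constraint can be absorbed into $f$, so that only the distance to $\mathcal N$ is penalized.

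### 1.1 Related work

**Local methods.** Nonconvex Douglas–Rachford splitting finds stationary points under general conditions [15, 20]. Global guarantees for local search on low-rank problems require a small restricted condition number or an overparametrized rank, together with a nearly low-rank minimizer [12, 17, 23]. Without such conditions, even weighted rank-one approximation is NP-hard [13].

**Relaxing the constraint.** Greedy and thresholding methods compete with the best point of $\mathcal N$ for general convex losses [1, 16, 19]. They return a point whose rank or support exceeds $r$ by a factor that grows with the condition number or the accuracy. The weighted low-rank algorithm of [6] also increases the rank. Our algorithm keeps the bound $r$.

**Parameterized algorithms.** The closest low-rank results are the approximation schemes for weighted low-rank approximation in [18] and, with a ridge term, in [2]. They treat entrywise weighted squared losses, use sketching and polynomial system solvers, and are parameterized by rank-like quantities of the weights. For sparse linear regression, tractability in terms of the condition number and the sparsity is studied in [14, Appendix E]. We know of no earlier dimension-free bound, or matching lower bound, for a general convex loss under an exact rank constraint.

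**Correlation rounding.** Conditioning on a small amount of information can make a covariance matrix small in Frobenius norm. This principle underlies global correlation rounding [4] and Eldan's measure decomposition [11], and it guided the design of our algorithm. Its algorithmic uses typically go through convex hierarchies, whose size is a high power of the dimension. A related sum-of-squares method finds a unit rank-one matrix near a subspace in time $\exp(\tilde O(\sqrt n))$ at constant accuracy [3]. The unit-norm constraint is nonconvex, so that problem lies outside our setting.

### 1.2 Contributions

Let $\epsilon>0$ be the relative error, and define

$$
\kappa=\frac{\mu+1/(\alpha+\beta)}{\mu+1/(L+\beta)},\qquad \tau=\frac{\kappa-1}{\epsilon}.\tag{1}
$$

We prove that $\tau$ governs the global complexity of $(\mathcal P_\mu)$. If $\tau\le1$, one projection suffices. Once $\tau$ exceeds an absolute constant and $n\ge r\tau$, the optimal number of oracle calls is

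$$
\exp\big(\Theta(r^2\tau)\big)\ \text{ in the low-rank case},\qquad \tau^{\Theta(r)}\ \text{ in the sparse case}.
$$

The upper bounds hold in every dimension, and all implied constants are absolute.

For arbitrary convex losses, $\tau=1/(\beta\mu\epsilon)$. Thus the two parameters of [9] act only through their product, and we show that neither removes the dependence on dimension by itself. For $\mu=0$, the number $\kappa$ is the condition number of $\phi$. We then obtain the complexity of $(\mathcal P)$ itself, with exactly feasible output and no statistical assumptions.

The low-rank result is the main contribution. The sparse upper bound is a simpler argument in the spirit of matching pursuit and adaptive sampling [10].

**Organization of the paper.** §2 presents the algorithm, and §3 states the upper and lower bounds. §4 specializes them to the models of [9], and §5 concludes. The proofs are in the appendices.

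## 2 Our approach

The loss is accessed through an oracle. A query is a pair $(z,\gamma)$ with $\gamma>0$, and $\gamma=0$ is also allowed if $L<\infty$. The answer is the unique triple

$$
(x,u,f(x))\quad\text{with}\quad u\in\partial f(x),\quad x+\gamma u=z.\tag{2}
$$

For $\gamma>0$ this evaluates $x=\mathbf{prox}_{\gamma f}(z)$, and for $\gamma=0$ it evaluates the gradient. The parameters and the set $\mathcal X$ are known to the algorithm.

**Moving the envelope to the loss.** The penalty in $(\mathcal P_\mu)$ is the Moreau envelope of the indicator of $\mathcal X$. We first transfer the envelope to $\phi$. Let

$$
{}^\mu\phi(y)=\min_x\Big\{\phi(x)+\frac1{2\mu}\|x-y\|^2\Big\},
$$

with minimizer $x(y)$. For $\mu=0$, put ${}^0\phi=\phi$ and $x(y)=y$. Write $p_\mu=\inf\Phi_\mu$ and $p_\infty=\min\phi$, and set

$$
a=\Big(\mu+\frac1{\alpha+\beta}\Big)^{-1},\qquad F=\frac{{}^\mu\phi-p_\infty}{a},\qquad F^\star=\min_{\mathcal X}F .
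$$

The following facts are standard convex analysis.

**Lemma 1 (Smooth reformulation).**

1. *$F$ is $1$-strongly convex and $\kappa$-smooth, with minimum $0$ at $\hat x=\mathbf{prox}_{f/\beta}(0)$. Once $p_\infty$ is known, one query gives $x(y)$, $F(y)$, and $\nabla F(y)$.*
2. *For $y\in\mathcal X$ and $x\in\mathbf E$, we have $\Phi_\mu(x(y))-p_\infty\le aF(y)$ and $aF(\Pi_{\mathcal X}x)\le\Phi_\mu(x)-p_\infty$. In particular, $aF^\star=p_\mu-p_\infty$.*
3. *If $H$ is $1$-strongly convex and $\kappa$-smooth, then $aH={}^\mu\phi$ for some $f$ satisfying Assumption 1. The triples $(x,u,f(x))$ with $u\in\partial f(x)$ are exactly those given, for $y\in\mathbf E$ and $g=a\nabla H(y)$, by*

$$
x=y-\mu g,\qquad u=g-\beta x,\qquad f(x)=aH(y)-\tfrac\mu2\|g\|^2-\tfrac\beta2\|x\|^2.\tag{3}
$$

*Proof.* See Appendix A.

**The search direction.** Let $\operatorname{dir}(w)=w/\|w\|$, with $\operatorname{dir}(0)=0$. For $y\in\mathcal N$, define

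$$
G(y)=\tfrac12\operatorname{dir}\big(\nabla F(\Pi_{\mathcal C}y)\big)+\tfrac12\operatorname{dir}\big(y-\Pi_{\mathcal C}y\big).\tag{4}
$$

The second term lets the inner algorithms ignore $\mathcal C$. This device is due to Cutkosky and Orabona [8].

In the low-rank case, for $G\in\mathbf R^{m\times d}$ and $W\in\mathbf R^{(m+d)\times r}$, we write

$$
\widehat G=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix},\qquad W=\begin{bmatrix}W'\\W''\end{bmatrix},\qquad Y(W)=W'W''^\top\in\mathcal N,
$$

where $W'$ has $m$ rows.

---

**Algorithm 1.** One run of the outer algorithm.

*Initialization.* Set $y:=y_{\rm init}:=\Pi_{\mathcal X}(\hat x)$. If $\tau\le1$ or $F(y_{\rm init})=0$, return $x(y_{\rm init})$.

*Guess of $F^\star$.* Draw $\nu$ uniformly from $\{2^iF(y_{\rm init})/\kappa\mid i=0,\dots,\lceil\log_2\tau\rceil\}$.

*Schedule.* Put $s=\kappa/(2\tau)$.

- Low-rank case: $J=\max\{0,\lceil\log_2(1/s)\rceil\}$, $\ s_j=2^{J-j}s$, $\ \rho_j^2=8\nu\min\{1,s_j\}$, $\ \eta_j^2=s_j/(128\kappa)$.
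- Sparse case: $J=0$, $\ s_0=s$, $\ \rho_0^2=8\nu$, $\ \eta_0=1/(20\tau)$.

*Outer iteration.* For $j=0,\dots,J$, call Algorithm 2 or 3 with $(y,\rho_j,\eta_j)$ and the field (4). Replace $y$ by the projection of the output onto $\mathcal C$.

*Final step.* Compute $y^+:=\Pi_{\mathcal X}(y-\nabla F(y)/\kappa)$.

**return** whichever of $x(y^+)$ and $x(y_{\rm init})$ has the smaller value of $\Phi_\mu$.

---

**Algorithm 2.** Inner algorithm, low-rank case.

**given** $y^0\in\mathcal N$, $\rho>0$, $\eta\in(0,1]$, and a field $G$.

*Initialization.* Put $\lambda=\rho/\sqrt r$, $\ h=\eta/(50\sqrt r)$, and $T=\lceil h^{-2}\rceil$. Take a singular value decomposition $y^0=U\Sigma V^\top$ with $\Sigma\in\mathbf R^{r\times r}$, and set

$$W_0=\begin{bmatrix}U\\V\end{bmatrix}\Sigma^{1/2},\qquad\Lambda=I+\Sigma/\lambda .$$

*Iteration.* For $t=0,\dots,T-1$, draw $\Xi_t\in\mathbf R^{(m+d)\times r}$ with independent standard normal entries, and compute

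$$
W_{t+1}=W_t-h\,\widehat{G(y^t)}\,\big(W_t+\sqrt\lambda\,\Xi_t\big)\Lambda^{-1},\qquad y^{t+1}=Y(W_{t+1}).\tag{5}
$$

**return** $y^t$, with $t$ uniform on $\{0,\dots,T-1\}$.

---

**Algorithm 3.** Inner algorithm, sparse case.

**given** $y^0\in\mathcal N$, $\rho>0$, $\eta\in(0,1]$, and a field $G$.

*Initialization.* Put $M=\lceil4/\eta^2\rceil$ and $T=M+r$. Draw a uniformly random subset $S$ of the support of $y^0$, and set the entries of $y^0$ outside $S$ to zero.

*Iteration.* For $t=0,\dots,T-1$, put $g=G(y^t)$ and take one of two steps.

- *Insertion, with probability $r/T$.* Set $y^{t+1}=y^t$. If $|S|<r$ and $g\ne0$, add to $S$ an index $i$ drawn with probability $g_i^2/\|g\|^2$.
- *Descent, otherwise.* Set $y^{t+1}=y^t-(\eta\rho/2)g_S$, where $g_S$ agrees with $g$ on $S$ and vanishes elsewhere.

**return** $y^t$, with $t$ uniform on $\{0,\dots,T-1\}$.

---

**Algorithm description.** A run starts by projecting the unconstrained minimizer. Each outer iteration then tries to move closer to a fixed global minimizer of $F$ on $\mathcal X$. The probability that they all succeed is small, but it has a lower bound that does not involve the dimension. We repeat the run and keep the best result.

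**Algorithm subroutines.** An inner step uses one query, one projection onto $\mathcal C$, and $O(mdr)$ arithmetic operations, or $O(d)$ in the sparse case. A run also uses two projections onto $\mathcal X$ and, in the low-rank case, one singular value decomposition per outer iteration.

**Remark 1 (Why the noise is multiplied by the gradient).** Without noise, (5) is factored gradient descent with a damped version of the preconditioner of [21]. Ordinary additive noise would have total variance proportional to $(m+d)r$. In contrast, $\widehat G\,\Xi$ has total variance at most $2r$. It still reaches the directions that matter, because

$$
\langle G,\,Y(W)-Y(W_\star)\rangle=\Big\langle W-W_\star,\ \widehat G\,\frac{W+W_\star}{2}\Big\rangle.\tag{6}
$$

By (6), the step $-\widehat G(W+W_\star)/2$ would approach $W_\star$ just as a gradient step does in a convex problem. It differs from the computable step $-\widehat GW$ by a term of the form $\widehat G\,\Xi$, which the noise can supply.

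## 3 Complexity analysis

We begin with the notion of solution. We then analyze the two inner algorithms, turn their guarantees into an upper bound, and state the matching lower bound.

**Definition 1 ($\epsilon$-solution).** A point $x$ is an $\epsilon$-solution of $(\mathcal P_\mu)$ if

$$\Phi_\mu(x)-p_\mu\le\epsilon\,(p_\mu-p_\infty).$$

The *complexity* $N^\star$ is the least number of queries with which a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$, for every $f$ satisfying Assumption 1.

This definition is unchanged when a constant is added to $f$. For $f\ge0$, it implies $\Phi_\mu(x)\le(1+\epsilon)p_\mu$.

The next two propositions hold for any Borel field $G:\mathcal N\to\mathbf E$ with $\|G(y)\|\le1$. Fix any $y^\star\in\mathcal N$ with $\|y^0-y^\star\|\le\rho$, and call $y$ *good* if

$$
\langle G(y),\,y-y^\star\rangle\le\eta\rho.\tag{7}
$$

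**Proposition 1 (Low-rank inner algorithm).** *Algorithm 2 takes $T\le2501\,r/\eta^2$ steps. Its output is good with probability at least $\exp(-10\,rT)$.*

*Proof.* See Appendix B.1.

**Proposition 2 (Sparse inner algorithm).** *The output of Algorithm 3 is good with probability at least $(\eta/4)^{6r}$.*

*Proof.* See Appendix B.2.

Now let $y^\star$ minimize $F$ on $\mathcal X$. Since $\mathcal X$ is nonconvex, a nearly optimal point may be far from $y^\star$. We therefore track value and distance together, through

$$\mathcal E(y)=F(y)-F^\star+\tfrac12\|y-y^\star\|^2,\qquad y\in\mathcal X.$$

**Lemma 2 (Progress of the outer algorithm).**

1. *Let $y\in\mathcal N$ be good for the field (4). If $\nu,s>0$ satisfy $\nu\ge F^\star$ and $8\kappa\eta^2\rho^2\le\nu s^2/(1+s)$, then $\mathcal E(\Pi_{\mathcal C}y)\le s\nu$.*
2. *If $y\in\mathcal X$ and $y^+=\Pi_{\mathcal X}(y-\nabla F(y)/\kappa)$, then $F(y^+)-F^\star\le\frac{\kappa-1}{\kappa}\mathcal E(y)$.*

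*Proof.* See Appendix B.3.

These results give the upper bound.

**Theorem 1 (Dimension-free upper bound).** *Let Assumptions 1 and 2 hold. If $\tau\le1$, Algorithm 1 returns an $\epsilon$-solution after two queries. If $\tau>1$, the following hold for an absolute constant $C$.*

1. *In the low-rank case, a run makes $O(r\tau)$ queries and returns an $\epsilon$-solution with probability at least $\exp(-Cr^2\tau)$. Hence $N^\star\le\exp(O(r^2\tau))$.*
2. *In the sparse case, a run makes $O(r+\tau^2)$ queries and returns an $\epsilon$-solution with probability at least $(2\tau)^{-Cr}$. Hence $N^\star\le(2\tau)^{O(r)}$.*

*Proof.* See Appendix B.4.

For the lower bound, we hide the minimizer among the rank-$r$ orthogonal projectors, or the indicator vectors of $r$-element sets, in dimension proportional to $r\tau$. The algorithm may choose its query points and proximal parameters adaptively, and may compute without limit between queries. In particular, the bound covers NExOS with any penalty schedule and any restart rule.

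**Theorem 2 (Lower bound).** *Let Assumption 2 hold, fix parameters as in Assumption 1, and suppose that $\ell:=\min\{n,\lfloor r\tau/16\rfloor\}\ge64r$. For every randomized algorithm making at most $N$ queries, there is an $f$ satisfying Assumption 1 on which it returns an $\epsilon$-solution with probability at most $(N+1)\pi$, where*

$$
\pi=\begin{cases}2^{32r^2}\exp(-r\ell/256)&\text{in the low-rank case},\\[2pt] 2^r\,(64r/\ell)^{r/64}&\text{in the sparse case}.\end{cases}\tag{8}
$$

*Proof.* See Appendix B.5.

Together, the theorems answer the question of §1.

**Corollary 1 (The roles of $\beta$ and $\mu$).** *There is an absolute constant $C_0$ such that the following hold under Assumption 2.*

1. *Under Assumption 1, if $\tau\ge C_0$ and $n\ge r\tau$, then $\log N^\star=\Theta(r^2\tau)$ in the low-rank case and $\log N^\star=\Theta(r\log\tau)$ in the sparse case. For the class of all closed proper convex losses, $\tau=1/(\beta\mu\epsilon)$.*
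2. *Suppose instead that $\beta=0$ or $\mu=0$, and that $f$ ranges over all smooth convex functions for which $\phi$ is strongly convex. If $n\ge C_0r$, then for every $\epsilon>0$ the complexity is at least $\exp(\Omega(rn))$ in the low-rank case and $(n/r)^{\Omega(r)}$ in the sparse case.*

*Proof.* See Appendix B.6.

## 4 Applications

We record what Theorem 1 gives for the three models studied in [9]. These are complexity bounds only. Our proof gives a constant $C$ of order $10^7$, and we make no claim about practical performance.

### 4.1 Sparse regression

Take $f(x)=\|Ax-b\|^2$ and $\mathcal C=\{x\mid\|x\|_\infty\le\Gamma\}$. With $\alpha=0$ and $L=2\|A\|_2^2$, formula (1) becomes

$$
\tau=\frac{L}{\beta\epsilon\,(1+\mu(L+\beta))}.\tag{9}
$$

At $\mu=0$, we obtain a feasible point within a factor $1+\epsilon$ of the global optimum using $(2+L/(\beta\epsilon))^{O(r)}$ queries.

### 4.2 Affine rank minimization

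Take $f(X)=\|\mathcal A(X)-b\|^2$ and $\mathcal C=\{X\mid\|X\|_2\le\Gamma\}$. Formula (9) holds with $L$ equal to twice the squared operator norm of $\mathcal A$. At $\mu=0$, we obtain a feasible $(1+\epsilon)$-approximation using $\exp(O(1+r^2L/(\beta\epsilon)))$ queries. This holds for every linear map $\mathcal A$ and every $b$, without incoherence or restricted isometry.

### 4.3 Factor analysis

Given a covariance matrix $\Sigma_0\succeq0$, take $\mathcal C=\mathbf E$ and define

$$
f(X)=\min\big\{\|\Sigma_0-X-D\|^2+(\beta/2)\|D\|^2\ \big|\ D\text{ diagonal},\ 0\preceq D\preceq\Sigma_0\big\}
$$

for symmetric $X$ with $0\preceq X\preceq\Gamma I$, and $f(X)=\infty$ otherwise. This loss is closed, proper, and convex. For $\mu>0$, Theorem 1 finds an $\epsilon$-solution $X$ using $\exp(O(1+r^2/(\beta\mu\epsilon)))$ queries. It satisfies all the convex constraints exactly. Since $f\ge0$ and $p_\mu\le p_0$, it also satisfies

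$$\phi(X)+\frac1{2\mu}\sum_{i>r}\sigma_i(X)^2\le(1+\epsilon)\,p_0 .$$

## 5 Conclusion

The ridge term and the exterior penalty together make global optimization possible with a number of queries independent of the dimension. We have determined the exponent of that number up to an absolute constant. The lower bound is for the oracle model, and its hard instances are not quadratic. Whether explicitly given least-squares problems admit a better dependence on $\epsilon$ remains open.

## A Proof of the result in §2

We use the following fact [5, Theorem 5.26]. A closed proper convex function is $c$-strongly convex if and only if its conjugate is finite and $(1/c)$-smooth.

By this fact, $f$ satisfies Assumption 1 exactly when $\phi^*$ is $1/(L+\beta)$-strongly convex and $1/(\alpha+\beta)$-smooth. Since

$$({}^\mu\phi)^*=\phi^*+(\mu/2)\|\cdot\|^2,$$

this holds exactly when ${}^\mu\phi$ is $a$-strongly convex and $a\kappa$-smooth. Conversely, given $H$ as in part 3, the function $(aH)^*-(\mu/2)\|\cdot\|^2$ has the two properties required of $\phi^*$. Its conjugate defines $\phi$, and hence $f$.

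The same identity gives

$$g=\nabla({}^\mu\phi)(y)\iff y=\nabla\phi^*(g)+\mu g\iff g\in\partial\phi(y-\mu g).$$

In that case $x(y)=y-\mu g$ and ${}^\mu\phi(y)=\phi(x(y))+(\mu/2)\|g\|^2$. This proves (3) and part 3.

The envelope has the same minimizer and minimum as $\phi$. The query $(y/(1+\beta\mu),\ \mu/(1+\beta\mu))$ returns $x,u$ with $x+\mu(u+\beta x)=y$. So $x=x(y)$ and $g=u+\beta x$, which completes part 1.

For $\mu>0$, the functions $\Phi_\mu(x)$ and ${}^\mu\phi(y)$ are the two partial minima of $\phi(x)+\|x-y\|^2/(2\mu)$ over $\mathbf E\times\mathcal X$. This gives part 2, which is immediate for $\mu=0$. ∎

## B Proofs of the results in §3

### B.1 Proof of Proposition 1

The bound on $T$ follows from $h^{-2}=2500r/\eta^2$. Dividing $y$ by $\lambda$ and $W$ by $\sqrt\lambda$, we may assume that $\lambda=1$. Then

$$\rho=\sqrt r,\qquad \Lambda=I+\Sigma,\qquad \eta\rho=50hr.$$

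The proof has three steps. We choose a factor of $y^\star$ near $W_0$. We then show that shifted noise leads to a good iterate. Finally, we bound the cost of the shift.

**First step: choice of the factor.** We claim that some $W_\star$ satisfies

$$
Y(W_\star)=y^\star,\qquad\|(W_0-W_\star)\Lambda^{1/2}\|^2\le12r.\tag{10}
$$

This is a variant of the Procrustes estimates in [12, 22].

Build $W_\star$ from a singular value decomposition of $y^\star$, as $W_0$ was built from $y^0$. Multiply it on the right by an orthogonal matrix so that $S=W_0^\top W_\star$ is symmetric and positive semidefinite. This changes neither $Y(W_\star)$ nor $W_\star W_\star^\top$.

The matrices $\frac12W_0W_0^\top$ and $\frac12W_\star W_\star^\top$ are the projections of $\widehat{y^0}$ and $\widehat{y^\star}$ onto the positive semidefinite cone. That projection is nonexpansive, so

$$\|W_0W_0^\top-W_\star W_\star^\top\|^2\le8\|y^0-y^\star\|^2\le8r.$$

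Put $A=W_0^\top W_0=2\Sigma$, $\ B=W_\star^\top W_\star$, and $D=(W_0-W_\star)^\top(W_0-W_\star)=A+B-2S$. Then

$$
8r\ \ge\ \|A\|^2+\|B\|^2-2\|S\|^2\ \ge\ \tfrac12\|A+B\|^2-2\|S\|^2=\tfrac12\langle D,\,A+B+2S\rangle .
$$

We have $D\succeq0$, $\ A+B+2S\succeq2\Sigma$, and $A+B+2S\succeq D$. Hence $\langle D,\Sigma\rangle\le8r$ and $\|D\|^2\le16r$. The latter gives $\operatorname{tr}D\le\sqrt r\,\|D\|\le4r$. So $\langle D,\Lambda\rangle\le12r$, which is (10).

**Second step: shifted noise.** Write

$$\Delta_t=W_t-W_\star,\qquad \Psi_t=\|\Delta_t\Lambda^{1/2}\|^2,\qquad G_t=G(y^t).$$

Note that $\|\Delta_t\|^2\le\Psi_t$. Let $t_\star$ be the first $t$ for which $y^t$ is good, with $t_\star=\infty$ if there is none. The event $\{t_\star>t\}$ is determined by $\Xi_0,\dots,\Xi_{t-1}$.

Let $\mathbb P$ be the law of $(\Xi_0,\dots,\Xi_{T-1})$. Define a second law $\mathbb Q$ by

$$\Xi_t=\Xi_t'-\tfrac12\Delta_t\,1_{\{t_\star>t\}},$$

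where $\Xi'_t$ is standard normal and independent of the past. On $\{t_\star>t\}$, iteration (5) becomes

$$
\Delta_{t+1}\Lambda^{1/2}=\Delta_t\Lambda^{1/2}-h\,\widehat G_t(\overline W_t+\Xi_t')\Lambda^{-1/2},\qquad \overline W_t=\tfrac12(W_t+W_\star).
$$

On this event, the conditional expectation of $\Psi_{t+1}$ under $\mathbb Q$ is therefore

$$
\Psi_t-2h\langle\Delta_t,\widehat G_t\overline W_t\rangle+h^2\|\widehat G_t\overline W_t\Lambda^{-1/2}\|^2+h^2\|\widehat G_t\|^2\operatorname{tr}\Lambda^{-1}.\tag{11}
$$

We bound the last three terms.

- Identity (6) follows from $\langle G,Y(W)\rangle=\frac12\langle W,\widehat GW\rangle$ and the symmetry of $\widehat G$. Since $y^t$ is not good, it gives $\langle\Delta_t,\widehat G_t\overline W_t\rangle>50hr$.
- We have $\|\widehat G_t\|\le\sqrt2$ and $\|\widehat G_t\|_2\le1$. Also $\|W_0\Lambda^{-1/2}\|_2\le\sqrt2$, because $W_0^\top W_0=2\Sigma\preceq2\Lambda$. Using $\overline W_t=W_0-\Delta_0+\Delta_t/2$ and (10), we get
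$$\|\widehat G_t\overline W_t\Lambda^{-1/2}\|^2\le\big(2+\sqrt{12r}+\tfrac12\sqrt{\Psi_t}\big)^2\le3\big(4+12r+\tfrac14\Psi_t\big)\le48r+\Psi_t .$$
- Finally, $\|\widehat G_t\|^2\operatorname{tr}\Lambda^{-1}\le2r$.

So (11) is at most $(1+h^2)\Psi_t-50h^2r$. The numbers $\psi_t=\mathbb E_{\mathbb Q}[\Psi_t1_{\{t_\star\ge t\}}]$ thus satisfy

$$
\psi_0\le12r,\qquad\psi_{t+1}\le(1+h^2)\psi_t-50h^2r\,\mathbb Q(t_\star\ge T)\quad(0\le t<T).\tag{12}
$$

For $t<T$ we have $th^2\le1$, so (12) gives $\psi_t\le12er$. Put $R=(1+h^2)^T\ge2$. Iterating (12) also gives

$$0\le\psi_T\le12rR-50r(R-1)\,\mathbb Q(t_\star\ge T).$$

Hence $\mathbb Q(t_\star\ge T)\le24/50$, and $\mathbb Q(t_\star<T)\ge1/2$.

**Third step: change of measure.** Two Gaussians with identity covariance and means differing by $w$ have relative entropy $\|w\|^2/2$. By the chain rule,

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac18\sum_{t<T}\mathbb E_{\mathbb Q}\big[\|\Delta_t\|^21_{\{t_\star>t\}}\big]\le\frac18\sum_{t<T}\psi_t\le4.1\,rT .
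$$

For any event $\mathcal B$, the data processing inequality gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal B)\log\frac1{\mathbb P(\mathcal B)}-\log2.$$

Taking $\mathcal B=\{t_\star<T\}$, we obtain $\mathbb P(\mathcal B)\ge\frac14\exp(-8.2\,rT)$. On $\mathcal B$, the algorithm selects the index $t_\star$ with probability $1/T$. Since $T\ge2500$, we have $4T\le\exp(1.8\,rT)$, and the proposition follows. ∎

### B.2 Proof of Proposition 2

Let $S^\star$ be the support of $y^\star$, and put $q=r/T$. With probability at least $2^{-r}$, the initial set $S$ is the intersection of $S^\star$ with the support of $y^0$. Condition on this event. Truncating $y^0$ then does not increase its distance to $y^\star$.

Call a step from an iterate that is not good *correct* in either of two cases.

- If $\|g_{S^\star\setminus S}\|\ge\eta/2$, the step inserts an index of $S^\star\setminus S$.
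- If $\|g_{S^\star\setminus S}\|<\eta/2$, the step is a descent.

We check that correct steps preserve the conditions $S\subseteq S^\star$ and $\|y^t-y^\star\|\le\rho$. This is clear for insertions. In a correct descent, $y^t-y^\star$ is supported on $S^\star$, so

$$\langle g_S,y^t-y^\star\rangle=\langle g,y^t-y^\star\rangle-\langle g_{S^\star\setminus S},y^t-y^\star\rangle>\eta\rho/2 .$$

It follows that

$$\|y^{t+1}-y^\star\|^2<\|y^t-y^\star\|^2-\eta^2\rho^2/4.$$

An initial sequence of correct steps therefore contains at most $r$ insertions and at most $M-1$ descents. If all steps are correct until a good iterate appears, then one appears by time $T-1$.

In the first case above, $|S|<r$, and the step is correct with conditional probability at least $q\eta^2/4$. In the second case, that probability is $1-q$. By induction on the numbers of insertions and descents that remain, all the required steps are correct with probability at least $(q\eta^2/4)^r(1-q)^M$.

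We have $(1-q)^M=(1+r/M)^{-M}\ge e^{-r}$. Also $q\ge1/(M+1)\ge\eta^2/6$ and $T\le(M+1)^r\le(6/\eta^2)^r$. The output is thus good with probability at least

$$2^{-r}\Big(\frac{\eta^4}{24}\Big)^re^{-r}\Big(\frac{\eta^2}6\Big)^r=\Big(\frac{\eta^6}{288e}\Big)^r\ge(\eta/4)^{6r}.\qquad∎$$

### B.3 Proof of Lemma 2

**Part 1.** Put $\bar y=\Pi_{\mathcal C}y$, which lies in $\mathcal X$ by Assumption 2. Let $u=\operatorname{dir}(\nabla F(\bar y))$ and $v=\operatorname{dir}(y-\bar y)$. Then

$$2\langle G(y),y-y^\star\rangle=\langle u,\bar y-y^\star\rangle+\langle u+v,y-\bar y\rangle+\langle v,\bar y-y^\star\rangle.$$

The second term is nonnegative by the Cauchy–Schwarz inequality. The third is nonnegative because $y^\star\in\mathcal C$. So $\langle u,\bar y-y^\star\rangle\le2\eta\rho$.

Since $F$ is $\kappa$-smooth with minimum $0$, we have $\|\nabla F\|^2\le2\kappa F$. Writing $\mathcal E=\mathcal E(\bar y)$ and using strong convexity, we get

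$$0\le\mathcal E\le\langle\nabla F(\bar y),\bar y-y^\star\rangle\le2\eta\rho\sqrt{2\kappa F(\bar y)}\le2\eta\rho\sqrt{2\kappa(\nu+\mathcal E)} .$$

Hence

$$\frac{\mathcal E^2}{\nu+\mathcal E}\le8\kappa\eta^2\rho^2\le\frac{(s\nu)^2}{\nu+s\nu}.$$

The function $t\mapsto t^2/(\nu+t)$ is increasing on $[0,\infty)$, so $\mathcal E\le s\nu$.

**Part 2.** The point $y^+$ minimizes over $\mathcal X$ the majorant

$$w\mapsto F(y)+\langle\nabla F(y),w-y\rangle+(\kappa/2)\|w-y\|^2$$

of $F$. Taking $w=y$ gives $F(y^+)-F^\star\le F(y)-F^\star$. Taking $w=y^\star$ and using strong convexity gives $F(y^+)-F^\star\le\frac{\kappa-1}2\|y-y^\star\|^2$. Average these two inequalities with weights $(\kappa-1)/\kappa$ and $1/\kappa$. ∎

### B.4 Proof of Theorem 1

By Lemma 1, $x(y)$ is an $\epsilon$-solution whenever $y\in\mathcal X$ and $F(y)\le(1+\epsilon)F^\star$.

**Initialization.** We have $\|y_{\rm init}-\hat x\|\le\|y^\star-\hat x\|\le\sqrt{2F^\star}$. Therefore

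$$
F(y_{\rm init})\le\kappa F^\star,\qquad\|y_{\rm init}-y^\star\|^2\le8F^\star.\tag{13}
$$

This settles the case $\tau\le1$, in which $\kappa\le1+\epsilon$.

Now let $\tau>1$. We may assume that $F(y_{\rm init})>(1+\epsilon)F^\star$, since otherwise every run succeeds. Using $\kappa=1+\tau\epsilon$, we get

$$1\le\frac{F^\star}{F(y_{\rm init})/\kappa}\le\frac{\kappa}{1+\epsilon}\le\tau .$$

So the guess satisfies $F^\star\le\nu\le2F^\star$ with probability at least $1/(1+\lceil\log_2\tau\rceil)$. Fix such a guess.

**The schedule.** In the low-rank case, $1\le s_0\le\max\{2,\kappa/2\}$, and $s_j<1$ for $j\ge1$. Thus $\eta_j\le1$ and $\rho_0^2=8\nu$. Moreover,

$$8\kappa\eta_j^2\rho_j^2=\tfrac12\nu s_j\min\{1,s_j\}\le\frac{\nu s_j^2}{1+s_j}.$$

In the sparse case,

$$8\kappa\eta_0^2\rho_0^2=\frac{4\kappa\nu}{25\tau^2}\le\frac{\kappa\nu}{2\tau}\cdot\frac1{3\tau}\le\frac{\kappa\nu}{2\tau}\cdot\frac{\kappa}{2\tau+\kappa}=\frac{\nu s_0^2}{1+s_0}.$$

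By Lemma 2, a good output in outer iteration $j$ therefore gives $\mathcal E(y)\le s_j\nu$.

By (13), iteration $0$ starts within distance $\rho_0$ of $y^\star$. If iteration $j-1$ has a good output, then iteration $j$ starts from a point with

$$\|y-y^\star\|^2\le2s_{j-1}\nu=4s_j\nu\le\rho_j^2.$$

So Proposition 1 or 2 applies to each iteration, conditionally on all earlier outputs being good. If every output is good, part 2 of Lemma 2 gives

$$F(y^+)-F^\star\le\frac{\kappa-1}{\kappa}\cdot\frac{\kappa}{2\tau}\cdot2F^\star=\epsilon F^\star .$$

**Probability and cost.** In the low-rank case,

$$\sum_j\eta_j^{-2}=256\tau\sum_j2^{j-J}\le512\tau.$$

The inner algorithms take at most $T_{\rm tot}=2501\cdot512\,r\tau$ steps in total. They all have good outputs with probability at least $\exp(-10rT_{\rm tot})$.

In the sparse case, the single inner call takes $O(r+\tau^2)$ steps. Its output is good with probability at least $(80\tau)^{-6r}$.

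In both cases, the probability of a correct guess is absorbed into $C$. If one run succeeds with probability at least $\omega$, the best of $\lceil2/\omega\rceil$ independent runs succeeds with probability at least $1-e^{-2}>2/3$. ∎

### B.5 Proof of Theorem 2

We construct the instances, show that a fixed point rarely distinguishes them, and show that every $\epsilon$-solution yields a point that does. Hiding the apex of a cone over a ball is a classical device for oracle lower bounds on convex bodies; see [7].

Replacing $\mathcal C$ by $t\mathcal C$ and $f$ by $t^2f(\cdot/t)$ preserves all the parameters. We may therefore assume that $\mathcal C$ contains the ball of radius $\sqrt r$ about $0$.

**First step: the instances.** In the low-rank case, let $\mathbf 1$ be the $\ell\times\ell$ identity, and let $\theta$ be the orthogonal projector onto a uniformly random $r$-dimensional subspace of $\mathbf R^\ell$. Pad both with zeros to size $m\times d$. In the sparse case, let $\mathbf 1$ be the indicator of $\{1,\dots,\ell\}$, and let $\theta$ be the indicator of a uniformly random $r$-element subset of it. In both cases,

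$$\theta\in\mathcal X,\qquad\|\mathbf 1\|^2=\ell,\qquad\langle\mathbf 1,\theta\rangle=\|\theta\|^2=r.$$

Define

$$\mathcal K_0=\{y\mid\langle\mathbf 1,y\rangle=r,\ \|y\|\le\sqrt r/2\},\qquad\mathcal K_\theta=\operatorname{conv}(\mathcal K_0\cup\{\theta\}).$$

Both sets lie in the hyperplane $\langle\mathbf 1,y\rangle=r$. Within it, $\mathcal K_0$ is a ball with center $c=(r/\ell)\mathbf 1$ and radius $R=(r/4-r^2/\ell)^{1/2}\ge\sqrt r/4$.

Put $\delta=\kappa-1$ and

$$H_0(y)=\tfrac12\|y-\mathbf 1\|^2+\tfrac\delta2d^2_{\mathcal K_0}(y),\qquad H_\theta(y)=\tfrac12\|y-\mathbf 1\|^2+\tfrac\delta2d^2_{\mathcal K_\theta}(y).$$

These functions are $1$-strongly convex and $\kappa$-smooth. Let $f_0$ and $f_\theta$ be the corresponding losses from part 3 of Lemma 1.

Say that $y$ *detects* $\theta$ if $\Pi_{\mathcal K_0}y\ne\Pi_{\mathcal K_\theta}y$. If $y$ does not detect $\theta$, then $H_0$ and $H_\theta$ have the same value and gradient at $y$.

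**Second step: a fixed $y$ detects $\theta$ with probability at most $\pi$.** Let $y^\circ$ be the component of $y$ orthogonal to $\mathbf 1$. If $\|y^\circ\|\le R$, both projections equal $c+y^\circ$.

Otherwise, put $A=\operatorname{dir}(y^\circ)$. Then $w=\Pi_{\mathcal K_0}y=c+RA$, and

$$\langle y-w,\theta-w\rangle=(\|y^\circ\|-R)(\langle A,\theta\rangle-R).$$

If this is nonpositive, then $w$ is also the projection onto $\mathcal K_\theta$. So detection requires $\langle A,\theta\rangle>\sqrt r/4$.

In the low-rank case, only the symmetric part of the leading $\ell\times\ell$ block of $A$ matters. By rotation invariance, we may take it to be diagonal. In both cases we can thus write

$$\langle A,\theta\rangle=\sum_{i\le\ell}a_i\theta_i,\qquad\sum_ia_i^2\le1,\qquad|a_1|\ge|a_2|\ge\cdots,$$

where the $\theta_i$ are the entries, or diagonal entries, of $\theta$. They lie in $[0,1]$ and sum to $r$.

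Put $Z=\sum_{i\le64r}\theta_i$. For $i>64r$ we have $|a_i|\le1/(8\sqrt r)$. Applying the Cauchy–Schwarz inequality to the first $64r$ terms gives

$$\langle A,\theta\rangle\le\sqrt Z+\sqrt r/8.$$

So detection requires $Z>r/64$.

In the sparse case, draw the $r$ indices one at a time. Any $j$ specified draws all lie in $\{1,\dots,64r\}$ with probability at most $(64r/\ell)^j$. A union bound with $j=\lceil r/64\rceil$ gives (8).

In the low-rank case, let $\Omega\in\mathbf R^{\ell\times r}$ be standard normal, with polar decomposition $\Omega=O(\Omega^\top\Omega)^{1/2}$. The factor $O$ is a uniformly random orthonormal frame, independent of $\Omega^\top\Omega$. We may take $\theta=OO^\top$, and then $\mathbb E[\Omega\Omega^\top\mid O]=\ell\theta$.

Hence $\ell Z=\mathbb E[\chi\mid O]$, where $\chi$ is the sum of the squared entries in the first $64r$ rows of $\Omega$. This variable is chi-squared with $64r^2$ degrees of freedom. Jensen's inequality gives

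$$\mathbb E\exp(\ell Z/4)\le\mathbb E\exp(\chi/4)=2^{32r^2}.$$

Markov's inequality now gives (8).

**Third step: near-optimal points detect $\theta$.** Let $y\in\mathcal N$ and $t=\|y\|/\sqrt r$. The bound on the rank or cardinality gives $\langle\mathbf 1,y\rangle\le\sqrt r\,\|y\|=rt$. Therefore

$$
\tfrac12\|y-\mathbf 1\|^2\ge\frac{\ell-r}2+\frac r2(1-t)^2.\tag{14}
$$

It follows that $\min_{\mathcal X}H_\theta=H_\theta(\theta)=(\ell-r)/2$.

The point of $\mathcal K_\theta$ nearest to $\mathbf 1$ is $c$, so

$$\min_{\mathbf E}H_\theta=\frac{\delta}{2\kappa}d^2_{\mathcal K_\theta}(\mathbf 1)=\frac{\delta(\ell-r)^2}{2\kappa\ell}.$$

For the loss $f_\theta$, we have $F=H_\theta-\min_{\mathbf E}H_\theta$. Hence

$$
F^\star=\frac{\ell-r}{\ell}\cdot\frac{\ell+\delta r}{2\kappa}<\frac{\ell+\delta r}{2\kappa}\le\frac\ell2 .\tag{15}
$$

The definition of $\ell$ gives $\epsilon\le\delta r/(16\ell)$.

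Suppose that $y\in\mathcal X$ does not detect $\theta$. Then $F(y)-F^\star=H_0(y)-(\ell-r)/2$, and we distinguish two cases.

- If $t\ge3/4$, then $d_{\mathcal K_0}(y)\ge\sqrt r/4$. By (14) and (15),
$$F(y)-F^\star\ge\frac{\delta r}{32}\ge\frac{\epsilon\ell}2>\epsilon F^\star.$$
- If $t<3/4$, then $d_{\mathcal K_0}(y)\ge(r-\langle\mathbf 1,y\rangle)/\sqrt\ell\ge r/(4\sqrt\ell)$. By (14) and (15),
$$F(y)-F^\star\ge\frac r{32}+\frac{\delta r^2}{32\ell}=\frac{\kappa r}{16\ell}\cdot\frac{\ell+\delta r}{2\kappa}>\epsilon F^\star .$$

By part 2 of Lemma 1, an $\epsilon$-solution $x$ satisfies $F(\Pi_{\mathcal X}x)\le(1+\epsilon)F^\star$. So $\Pi_{\mathcal X}x$ detects $\theta$.

**Conclusion of the proof.** Fix the algorithm's random seed and run it on $f_0$. By (3), its answers correspond to at most $N$ points $y_i$. Add to these the projection of its output onto $\mathcal X$. None of these points depends on $\theta$. By the second step, the probability that any of them detects $\theta$ is at most $(N+1)\pi$.

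Suppose that none does. By (3), every answer for $f_0$ is then also a valid triple for $f_\theta$. By uniqueness in (2), it is the answer that the oracle for $f_\theta$ gives. The algorithm therefore has the same transcript and output on $f_\theta$. By the third step, this output is not an $\epsilon$-solution.

Averaging over the seed, we find a $\theta$ for which the success probability is at most $(N+1)\pi$. ∎

### B.6 Proof of Corollary 1

Theorem 2 gives $N^\star+1\ge2/(3\pi)$. When $\ell/r$ exceeds a sufficiently large absolute constant, (8) therefore yields

$$
\log N^\star=\Omega(r\ell)\ \text{ in the low-rank case},\qquad\log N^\star=\Omega\big(r\log(\ell/r)\big)\ \text{ in the sparse case}.\tag{16}
$$

In part 1, we have $\ell=\lfloor r\tau/16\rfloor$, so (16) matches Theorem 1. Setting $\alpha=0$ and $L=\infty$ in (1) gives $\tau=1/(\beta\mu\epsilon)$.

For part 2, apply Theorem 2 with $\alpha=0$, a finite $L$, and a ridge weight $\beta'>0$. Then $\tau$ is given by (9) with $\beta'$ in place of $\beta$.

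- If $\mu=0$ and $\beta>0$, take $\beta'=\beta$ and let $L$ be large.
- If $\beta=0$, let $\beta'$ be small and regard $f+(\beta'/2)\|\cdot\|^2$ as the loss. A query $(z,\gamma)$ to this loss is simulated by the query $(z/(1+\beta'\gamma),\ \gamma/(1+\beta'\gamma))$ to $f$.

In either case $\tau$ can be made arbitrarily large. Then $\ell=n$, and (16) gives the claim. ∎
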